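# A Short Convergence Proof for Branch-and-Lift in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Houska and Chachuat that the branch-and-lift algorithm terminates within a number of iterations independent of the number of variables. The setting is theirs: a bounded convex set in a Hilbert space, a Lipschitz and strongly Lipschitz cost functional, and an exhaustive partitioning scheme. The proof rests on one inequality: on a fine partition, every optimality gap is at most a weighted mean of the stopping threshold and the lifting threshold. We obtain the original bound with the original constants, under conditions that the original statement leaves implicit but its proof needs. The bounds must meet the accuracy estimates invoked in that proof, all sets of a given order must share one truncation bound, and subdivisions must be counted from the start of the run. Examples show that the statement fails if any of these conditions is dropped.

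**Keywords**

Infinite-dimensional optimization · Complete search · Branch-and-lift · Convergence analysis · Complexity analysis

## 1 Introduction

Spatial branch-and-bound certifies global optimality by subdividing a finite-dimensional domain until lower and upper bounds nearly agree [3, 6]. When the unknown is a function, a complete search must also decide how many of its coordinates to take into account. Houska and Chachuat addressed this question with the branch-and-lift algorithm, first for optimal control [4] and then in a general Hilbert space [5]. Their algorithm branches on finitely many expansion coefficients, and it adds a coefficient whenever the truncation error accounts for a fixed share of the gap. Related work includes the function-space branch-and-bound method of Buchheim, Grütering and Meyer [1], and the certified multi-fidelity method of de Montbrun and Gerchinovitz [2], which matches evaluation accuracy to cell diameter.

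The main result of [5] is its Theorem 2, a bound on the number of iterations. The derivation there has three stages:

1. A duality argument estimates the truncation error [5, Theorem 1].
2. An argument by contradiction limits the number of lifts [5, Lemma 2].
3. Once lifting has ceased, the negated lifting condition is used to eliminate the truncation error from the stopping condition.

This is the only proof of the theorem known to us. The present paper asks how much of it is needed. All item numbers from [5], and all comments on its wording, refer to the preprint version.

### 1.1 Problem Formulation

Let $H$ be a real Hilbert space, $C\subseteq H$ and $F:H\to\mathbb R$. The task is to bracket the value

$$
F^\star:=\inf_{x\in C}F(x) \tag{1}
$$

to within a tolerance $\epsilon>0$. The infimum need not be attained.

**Assumption 1.** *The set $C$ is convex with nonempty relative interior, and $\|x\|_H\le\gamma<\infty$ for all $x\in C$.*

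We keep this assumption in the form given in [5], although we use only that $C$ is nonempty and bounded.

### 1.2 Outline and Contributions

Sect. 2 recalls the regularity conditions and Sect. 3 the algorithm. Sect. 4 proves the theorem, Sect. 5 presents the examples, and Sect. 6 concludes.

The algorithm, the theorem and its constants are due to Houska and Chachuat. Our contribution is a simpler argument. We observe that Algorithm 1 compares a single number, the largest gap, with two thresholds. The limit on the number of lifts and the termination of the run can both be read off this comparison. The key inequality (9) is a rearrangement of the elimination step in [5], but it holds at every order. Hence no separate lifting lemma and no analysis of a final phase are required. The duality argument is replaced by one orthogonality identity. No result from the literature is used beyond elementary Hilbert space geometry.

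One point about the statement must be made plainly. As worded, [5, Theorem 2] admits arbitrary valid bounds, and in that generality it is false. We prove it under the conditions on which its original proof relies. These are written out in Assumption 3 and Definition 2, and Sect. 5 shows that they cannot be omitted.

## 2 Regularity Conditions in Hilbert Space

Let $\Phi_0,\Phi_1,\ldots$ be the orthogonal basis functions, with $\sigma_k:=\|\Phi_k\|_H^2>0$. Denote by $P_M$ the orthogonal projection onto the span of $\Phi_0,\ldots,\Phi_M$. For $\mathcal G\subseteq H$, put

$$
\overline{\mathcal R}_C(M,\mathcal G):=\sup_{x\in C,\;g\in\mathcal G}\|x-P_Mx\|_H\,\|g-P_Mg\|_H . \tag{2}
$$

**Definition 1** ([5]). *The set $\mathcal G$ is* regular for $C$ *if $\overline{\mathcal R}_C(M,\mathcal G)\to0$ as $M\to\infty$. For such a set, $F$ is* $\mathcal G$-strongly Lipschitz continuous on $C$*, with constant $L>0$, if*

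$$
|F(x+e)-F(x)|\le L\sup_{g\in\mathcal G}|\langle g,e\rangle| \tag{3}
$$

*for all $x\in C$ and all $e=P_My-y$ with $y\in C$ and $M\in\mathbb N$.*

**Assumption 2.** *The functional $F$ is $\mathcal G$-strongly Lipschitz continuous on $C$ with constant $L$, for some regular set $\mathcal G$. It is also Lipschitz continuous on $H$ with constant $K>0$, and $K':=K\sup_k\|\Phi_k\|_H$ is finite.*

**Lemma 1.** *Under Assumptions 1 and 2, all $x\in C$ and $M\in\mathbb N$ satisfy*

$$
|F(P_Mx)-F(x)|\le\min\{L\,\overline{\mathcal R}_C(M,\mathcal G),\,K\gamma\}. \tag{4}
$$

*Proof.* The vector $e:=P_Mx-x$ is orthogonal to the range of $P_M$, so $\langle g,e\rangle=\langle g-P_Mg,e\rangle$. The first bound follows from (3) and the Cauchy–Schwarz inequality. The second follows from $\|e\|_H\le\gamma$. □

## 3 Complete Search by Branching and Lifting

### 3.1 Partitioning

A compact set $A\subseteq\mathbb R^{M+1}$ is said to have *order* $M$. It represents the region

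$$
\mathcal X_M(A):=\left\{x\in C \;\middle|\; \left(\langle x,\Phi_k\rangle/\sigma_k\right)_{k=0}^M\in A\right\},
$$

and it is *feasible* if this region is nonempty. As in [5], we suppose that feasibility can be decided.

A *partition* $\mathbb A$ is a finite family of sets of the same order. *Branching*, or *subdivision*, replaces one member by two compact subsets that cover it. *Lifting* replaces every member $A$ by a set $A^+$ of order $M+1$ with $\mathcal X_{M+1}(A^+)\supseteq\mathcal X_M(A)$. We write $\operatorname{diam}(A)$ for the Euclidean diameter, and $\operatorname{diam}(\mathbb A):=\max_{A\in\mathbb A}\operatorname{diam}(A)$.

### 3.2 Lower and Upper Bounds

In [5], the bounds on a feasible set are assembled from two ingredients. The first is a pair $L_M^0(A),U_M^0(A)$ enclosing $\inf_{a\in A}F(\sum_k a_k\Phi_k)$. The second is a bound $\Delta_M(A)$ on the distance between this infimum and $\inf_{\mathcal X_M(A)}F$. One then sets

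$$
L_M(A):=L_M^0(A)-\Delta_M(A),\qquad U_M(A):=U_M^0(A)+\Delta_M(A).
$$

The convergence proof in [5] invokes two accuracy estimates:

- $U_M^0(A)-L_M^0(A)\le K'\operatorname{diam}(A)$, in the proof of its Theorem 2;
- $\Delta_M(A)\le L\,\overline{\mathcal R}_C(M,\mathcal G)$, in the proof of its Lemma 2.

That proof also passes from the failure of the lifting condition for one set to its failure for every set. This step can be repaired when $\Delta_M(A)$ does not depend on $A$, as is the case for the default choice and for the numerical study in [5]. We need only the following consequences of these conditions.

**Assumption 3.** *For each $M$ there is a finite number $\Delta_M$, with $0\le\Delta_M\le L\,\overline{\mathcal R}_C(M,\mathcal G)$, such that the bounds on every feasible set $A$ of order $M$ are finite and satisfy*

$$
L_M(A)\le\inf_{x\in\mathcal X_M(A)}F(x)\le U_M(A), \tag{5}
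$$

$$
U_M(A)-L_M(A)\le K'\operatorname{diam}(A)+2\Delta_M . \tag{6}
$$

This is a requirement on the bounding routine. The next lemma shows that it places no restriction on the problem.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $\Delta_M$ be the right-hand side of (4). For each feasible $A$, choose $x_A\in\mathcal X_M(A)$. Then Assumption 3 holds with*

$$
U_M(A):=F(P_Mx_A)+\Delta_M,\qquad L_M(A):=F(P_Mx_A)-K'\operatorname{diam}(A)-\Delta_M .
$$

*Proof.* Condition (6) holds with equality, and Lemma 1 gives $F(x_A)\le U_M(A)$. For any $x\in\mathcal X_M(A)$, Pythagoras' theorem gives $K\|P_Mx-P_Mx_A\|_H\le K'\operatorname{diam}(A)$. Therefore $F(x)\ge F(P_Mx)-\Delta_M\ge L_M(A)$. □

### 3.3 The Algorithm

---

**Algorithm 1** (Branch-and-lift [5])

**Input:** tolerance $\epsilon>0$ and lifting parameter $\varrho>0$.

1. Start with $M=0$ and $\mathbb A=\{A_0\}$, where $\mathcal X_0(A_0)=C$.
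2. Choose a member of $\mathbb A$.
3. Bring the bounds $L_M,U_M$ on the members of $\mathbb A$ up to date.
4. Discard the infeasible members. Any member $A$ with $L_M(A)>U_M(A')$ for some $A'\in\mathbb A$ may be discarded as well.
5. Stop if $\min_{A\in\mathbb A}U_M(A)-\min_{A\in\mathbb A}L_M(A)\le\epsilon$.
6. If $U_M(A)-L_M(A)\le2(1+\varrho)\Delta_M$ for every $A\in\mathbb A$, lift and increase $M$ by one.
7. Perform one subdivision and go to Step 2.

---

The rules for choosing and subdividing members form the *partitioning scheme*. A *pass* is one execution of the loop, and its order is the value of $M$ at Step 5. An *iteration* is a pass that does not stop. Thus the number of iterations equals the number of subdivisions.

Throughout the run, $F^\star=\min_{A\in\mathbb A}\inf_{\mathcal X_M(A)}F$. Indeed, branching and lifting do not shrink the union of the regions. A member attaining the minimum is feasible and, by (5), satisfies $L_M(A)\le F^\star\le U_M(A')$ for all feasible $A'$, so it survives Step 4. In particular, $\mathbb A$ is never empty, and the two minima in Step 5 bracket $F^\star$.

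## 4 Convergence Analysis

An exhaustive scheme is one that drives the diameter of the partition below any tolerance at any given order [5, Definition 8]; see also [3]. The last step of the proof in [5] uses the required number of subdivisions as a count of all iterations since initialization. We make this convention explicit.

**Definition 2.** *A pass is* $\eta$-fine *if $\operatorname{diam}(\mathbb A)<\eta$ at its Step 5. The partitioning scheme is* exhaustive *if, for every $\eta>0$ and $M\in\mathbb N$, a run cannot stay at order $M$ forever without an $\eta$-fine pass of that order. We then denote by $\Sigma(\eta,M)$ a finite upper bound on the number of subdivisions needed, counted from the initial partition $\{A_0\}$. That is, a pass of order $M$ that is not preceded by an $\eta$-fine pass of order $M$ is preceded by at most $\Sigma(\eta,M)$ subdivisions.*

The two constants of [5] are

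$$
\eta:=\frac{\epsilon\varrho}{K'(1+\varrho)},\qquad
\overline M:=\min\left\{M\in\mathbb N \;\middle|\; 2(1+\varrho)L\,\overline{\mathcal R}_C(M,\mathcal G)\le\epsilon\right\}. \tag{7}
$$

The order $\overline M$ exists because $\mathcal G$ is regular.

**Theorem 1** (Houska and Chachuat [5, Theorem 2 and Lemma 2]). *Let Assumptions 1–3 hold, and let the partitioning scheme be exhaustive in the sense of Definition 2. Then Algorithm 1 lifts at most $\overline M$ times, and it stops after at most*

$$
\max_{0\le M\le\overline M}\Sigma\!\left(\frac{\epsilon\varrho}{K'(1+\varrho)},\,M\right) \tag{8}
$$

*iterations.*

*Proof.* At Step 5 of any pass, let

$$
\delta:=\max_{A\in\mathbb A}\,[\,U_M(A)-L_M(A)\,],\qquad \tau:=2(1+\varrho)\Delta_M .
$$

The pass stops if $\delta\le\epsilon$, as one sees by looking at a member with the least lower bound. If it does not stop, it lifts exactly when $\delta\le\tau$.

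A lift therefore requires $\epsilon<\delta\le\tau$. Since $\tau\le\epsilon$ at order $\overline M$, the order never exceeds $\overline M$.

In an $\eta$-fine pass, (6) gives

$$
\delta\;\le\;K'\eta+2\Delta_M\;=\;\frac{\varrho\,\epsilon+\tau}{1+\varrho}\;\le\;\max\{\epsilon,\tau\}. \tag{9}
$$

Such a pass stops or lifts, so it is the last pass of its order. By Definition 2, every pass is thus preceded by at most $\Sigma(\eta,M)$ subdivisions, where $M\le\overline M$ is its order. This proves (8). □

**Remark 1.** With the bounds of Lemma 2, the run also delivers a feasible point. If $A$ has the least upper bound at termination, then $F(x_A)\le U_M(A)\le F^\star+\epsilon$.

**Remark 2.** The proof examines one pass at a time, so it covers several variants without change.

- *Set-dependent truncation bounds.* Suppose that (6) holds with numbers $\Delta_M(A)\le L\,\overline{\mathcal R}_C(M,\mathcal G)$ in place of $\Delta_M$. Theorem 1 remains valid if Step 6 uses $\Delta_M:=\max_{A\in\mathbb A}\Delta_M(A)$.
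- *Other measures of size.* The diameter may be replaced, in both (6) and Definition 2, by any other measure of size, such as the sum of coordinate widths in [5, Remark 9].
- *Counting order by order.* If $\Sigma(\eta,M)$ counts only the subdivisions made at order $M$, there are at most $\Sigma(\eta,M)+1$ passes of that order. The run then has at most $\sum_{M=0}^{\overline M}(\Sigma(\eta,M)+1)$ passes.

The count in Definition 2 is easy to make explicit. The following proposition does so for bisection, by the standard volume argument, at the one value of $\eta$ that enters the theorem.

**Proposition 1.** *Let Assumptions 1–3 hold, with $\eta$ as in (7). Put $r_k:=\max\{\gamma/\sqrt{\sigma_k},\eta\}$ and $I_k:=[-r_k,r_k]$. Start from $A_0=I_0$, lift by $A\mapsto A\times I_{M+1}$, and always halve a longest edge among all boxes in $\mathbb A$. Then (8) holds with*

$$
\Sigma(\eta,M)=\prod_{k=0}^M\frac{4r_k\sqrt{M+1}}{\eta}.
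$$

*Proof.* The initial set and the lifts are admissible because $|\langle x,\Phi_k\rangle|/\sigma_k\le r_k$ on $C$. Fix $M$, put $h:=\eta/\sqrt{M+1}$, and consider a subdivision made at an order $m\le M$. If the same pass has just lifted, an edge of length $2r_m\ge h$ is present. Otherwise the pass is not $\eta$-fine, by (9), and some edge has length at least $\eta/\sqrt{m+1}\ge h$. Hence only edges of length at least $h$ are halved.

Now keep the discarded boxes, and extend every box to order $M$ by the missing factors $I_k$. After $n$ such subdivisions, $I_0\times\cdots\times I_M$ is tiled by $n+1$ boxes whose edges all have length at least $h/2$. Comparing volumes gives $n<\prod_{k=0}^M(4r_k/h)$. □

For an orthonormal basis and $\eta\le\gamma$, this scheme needs at most $\big(4\gamma\sqrt{\overline M+1}/\eta\big)^{\overline M+1}$ iterations. The count is $\exp(\mathbf O(\epsilon^{-1/p}\log(1/\epsilon)))$ if $\overline{\mathcal R}_C(M,\mathcal G)=\mathbf O(M^{-p})$ with $p>0$. It is $\exp(\mathbf O(\log^2(1/\epsilon)))$ if $\overline{\mathcal R}_C(M,\mathcal G)$ decays exponentially. These are the rates of [5, Example 6].

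## 5 Case Studies on the Hypotheses

The following examples explain why the conditions in Assumption 3 and Definition 2 have to be stated. In each of them, $H=\ell^2$ with its standard basis, $K=K'=L=1$ and $\epsilon=1/2$. Assumptions 1 and 2 hold, and the bounds $L_M^0,U_M^0,\Delta_M$ are valid in the sense of [5, Eqs. (17)–(18)].

**Example 1** (Accuracy of the bounds). Let $C=\{t\Phi_0\mid 0\le t\le1\}$, $F=0$ and $\mathcal G=\{0\}$. The choice $L_M^0=-1$, $U_M^0=1$, $\Delta_M=0$ violates only the first accuracy estimate of Sect. 3.2. The choice $L_M^0=U_M^0=0$, $\Delta_M=1$ violates only the second. In both cases the difference in Step 5 is always $2$, and the run never stops. ⋄

**Example 2** (A common truncation bound). Let

$$
C=\{s\Phi_0+t\Phi_1\mid s,t\in[0,1]\},\qquad F(x)=\langle x,\Phi_1\rangle,\qquad \mathcal G=\{\Phi_1\},
$$

so that $\overline{\mathcal R}_C(0,\mathcal G)=1$. Take $\varrho=1/4$ and $A_0=[0,1]$, and always halve a longest interval. At order $0$, the true and the truncated infimum are both zero on every interval. We may therefore choose

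$$
U_0^0(A)=0,\qquad L_0^0(A)=-\operatorname{diam}(A),\qquad
\Delta_0(A)=\begin{cases}1&\text{if }1\in A,\\0&\text{otherwise.}\end{cases}
$$

Both accuracy estimates hold. No interval is discarded, since $L_0\le0\le U_0$. Step 5 always fails, because the interval containing $1$ has $L_0\le-1$.

The lifting condition of [5] compares each gap with that set's own $\Delta_0(A)$. Here it requires $\operatorname{diam}(A)\le\Delta_0(A)/2$ for every member. It fails for $A_0$ in the first pass, and for the interval containing $0$ in every later pass. The run stays at order $0$ forever. The first variant in Remark 2 removes this obstruction. ⋄

**Example 3** (Counting subdivisions). Fix $N\ge1$, and let

$$
C=\{t\Phi_N\mid |t|\le1\},\qquad F(x)=\langle x,\Phi_N\rangle,\qquad \mathcal G=\{\Phi_N\}.
$$

Then $\overline{\mathcal R}_C(M,\mathcal G)$ equals $1$ for $M<N$ and $0$ for $M\ge N$. With $\varrho=1$, we have $\eta=1/4$ and $\overline M=N$. Use the exact coefficient ranges, which are $\{0\}$ at orders below $N$ and $\{0\}\times[-1,1]$ at order $N$. Let $L_M^0=U_M^0$ be the exact truncated infimum, and let $\Delta_M=\overline{\mathcal R}_C(M,\mathcal G)$.

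Every pass of order $M<N$ has gap $2$ and lifts, so the run takes $N$ iterations. Yet at any single order $M\le N$, at most $15$ bisections bring the diameter below $1/4$. For $N>15$, the bound (8) would thus be false if $\Sigma$ counted the subdivisions at one order only. ⋄

## 6 Conclusions

The convergence of branch-and-lift comes down to comparing the largest gap with a stopping threshold and a lifting threshold. On a fine partition, the gap is at most a weighted mean of the two, so the algorithm stops or lifts. At order $\overline M$, the lifting threshold does not exceed the stopping threshold, so the algorithm cannot lift. Under Assumptions 1–3, and with subdivisions counted from the start of the run, these two facts give the iteration bound of Houska and Chachuat with its original constants.
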